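# A SHORT CONVERGENCE PROOF FOR THE LIU–CHANG–ZUO ALGORITHM WITH STEP SIZE λ < 2α, AND A COUNTEREXAMPLE AT λ = 2α

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chang and Zuo stated a strong convergence theorem for an algorithm that seeks a common solution of finitely many mixed equilibrium problems, a quasi-variational inclusion with an α-inverse-strongly monotone mapping, and the fixed point problem of a nonexpansive semigroup in a Hilbert space. Under their hypotheses, which require well-defined iterates and firmly nonexpansive equilibrium resolvents, we give a direct three-step proof for every step size $0<\lambda<2\alpha$. It uses no ergodic estimate and no auxiliary lemma on sequences, and the averaging times need only stay away from zero. Their statement also admits $\lambda=2\alpha$. We show that it is false there, and give a necessary and sufficient condition for its conclusion to hold at that value.

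**Keywords:** nonexpansive semigroup, mixed equilibrium problem, quasi-variational inclusion, viscosity approximation, strong convergence.

**Mathematics Subject Classification:** 47H09, 47H05, 47J25.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. We write $F(R)$ for the fixed point set of a mapping $R$.

A bounded linear operator $A$ on $H$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$. A mapping $B$ is *α-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$$
on its domain. It is *firmly nonexpansive* if this holds with $\alpha=1$.

Three problems are to be solved at once. The first is the *quasi-variational inclusion*
$$0\in Bu+Mu,\tag{1.1}$$
where $M:H\to2^H$ is maximal monotone. Its solution set is denoted by $VI(H,B,M)$. When $M$ is the normal cone operator of $C$, this is the set $VI(C,B)$ of all $u\in C$ with $\langle Bu,v-u\rangle\ge0$ for every $v\in C$.

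The second is a finite system of *mixed equilibrium problems* in the sense of Ceng and Yao [6]. For $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the solution set of one such problem is
$$MEP(\Theta,\varphi)=\{x\in C:\ \Theta(x,z)+\varphi(z)-\varphi(x)\ge0\ \ \forall z\in C\}.\tag{1.2}$$

The third is to find a point of $F(\mathscr T)=\bigcap_{s\ge0}F(T(s))$ for a *nonexpansive semigroup* $\mathscr T=\{T(s):s\ge0\}$ on $C$. Here each $T(s):C\to C$ is nonexpansive, $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $s\mapsto T(s)x$ is continuous.

Liu, Chang and Zuo [7, Theorem 3.2] treat these problems by the scheme (3.2) below, a viscosity method of the type studied by Marino and Xu [9]. Their proof has nine steps. It relies on Suzuki's lemma [12], the ergodic estimate of Shimizu and Takahashi [11], the maximal monotonicity of $M+B$, and Xu's lemma on recursive inequalities [14]. It also uses $t_n/t_{n+1}\to1$ for the averaging times, which does not follow from their hypothesis $t_n\uparrow\infty$.

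The shortest earlier approach to such schemes known to us comes from Maingé [8]. It was developed by Saejung and Yotkaew [10], Aoyama and Kohsaka [1], and Aoyama and Toyoda [2]. Let $d_n$ be the distance from the $n$th iterate to the expected limit. After proving boundedness, one treats the indices with $d_{n+1}\ge d_n$ by Maingé's lemma, and the case of convergent $d_n$ by a second argument ending in Xu's lemma. Both passes can be seen in [2, Lemma 3.3], and [10] packages them in one lemma. A recent variant [3, Lemma 3.1] treats the lower and upper limits separately.

Our proof makes two changes.

* We examine the indices with $d_{n+1}>(1-\kappa\alpha_n)d_n$, where $\alpha_n$ is the viscosity parameter and $\kappa>0$ is a suitable constant. A single inequality at these indices gives both boundedness and convergence. All other steps contract by definition, so the second pass and Xu's lemma disappear.
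* We apply the convexity identity for $\|\cdot\|^2$ under the integral sign. One estimate then controls the residuals of all three problems, without ergodic theory.

The device of returning to the last exceptional index is Maingé's [8]. The second change is related to Bruck's argument for convex combinations of nonexpansive mappings [5]. Suzuki [13] already showed that means over a fixed interval suffice to locate common fixed points of a semigroup.

We obtain the theorem of [7] for all $0<\lambda<2\alpha$, with $t_n\uparrow\infty$ weakened to $\inf_n t_n>0$. The only other case of the printed statement is $\lambda=2\alpha$. **In that case the printed statement is false** (Example 3.4), and Theorem 3.2(b) gives the condition that must be added.

## 2. PRELIMINARIES

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. We use the identity
$$\|\beta x+(1-\beta)y\|^2=\beta\|x\|^2+(1-\beta)\|y\|^2-\beta(1-\beta)\|x-y\|^2.\tag{2.1}$$
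The metric projection onto a nonempty closed convex set $Q$ is characterized as follows: $p=P_Qx$ if and only if $p\in Q$ and $\langle x-p,w-p\rangle\le0$ for all $w\in Q$. For maximal monotone $M$ and $\lambda>0$, the resolvent $J_{M,\lambda}=(I+\lambda M)^{-1}$ is single-valued and defined on all of $H$ (Minty's theorem; see [4]).

Given $\Theta$, $\varphi$, a number $r>0$, a mapping $\eta:C\times C\to H$ and a differentiable function $K:C\to\mathbb R$, the *equilibrium resolvent* at $x\in C$ is
$$V_r^\Theta(x)=\Big\{y\in C:\ \Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle K'(y)-K'(x),\eta(z,y)\rangle\ge0\ \ \forall z\in C\Big\}.\tag{2.2}$$

The next two lemmas and Lemma 3.1 are standard (cf. [4]). Their proofs are included for completeness.

**Lemma 2.1.** *Let $Q\subset H$ be closed and convex, and let $R:Q\to H$ be nonexpansive. Then $F(R)$ is closed and convex. If $v_n\in Q$, $v_n\rightharpoonup w$ and $v_n-Rv_n\to0$, then $w\in F(R)$.*

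*Proof.* Closedness is clear. Let $x=\beta p+(1-\beta)p'$ with $p,p'\in F(R)$ and $\beta\in[0,1]$. By (2.1),
$$\|Rx-x\|^2\le\beta\|x-p\|^2+(1-\beta)\|x-p'\|^2-\beta(1-\beta)\|p-p'\|^2=0.$$
For the last assertion, $w\in Q$ and $\|v_n-Rw\|\le\|v_n-w\|+o(1)$. Therefore
$$\|w-Rw\|^2=\|v_n-Rw\|^2-\|v_n-w\|^2-2\langle v_n-w,w-Rw\rangle\le o(1).\qquad\square$$

**Lemma 2.2.** *In each of the following cases $R$ is nonexpansive and satisfies*
$$\|Rx-p\|^2\le\|x-p\|^2-c\|x-Rx\|^2\tag{2.3}$$
*for all $x$ in its domain and all $p\in F(R)$.*

(a) *$R=V_r^\Theta$ is a firmly nonexpansive mapping $C\to C$, and $c=1$. In this case $F(R)=MEP(\Theta,\varphi)$.*

(b) *$R=J_{M,\lambda}(I-\lambda B)$, where $M$ is maximal monotone, $B$ is α-inverse-strongly monotone and $0<\lambda\le2\alpha$, and $c=1-\lambda/(2\alpha)$. In this case $F(R)=VI(H,B,M)$.*

*Proof.* Put $e=(x-Rx)-(y-Ry)$, so that
$$\|x-y\|^2=\|Rx-Ry\|^2+2\langle e,Rx-Ry\rangle+\|e\|^2.$$
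In case (a), firm nonexpansiveness says that $\langle e,Rx-Ry\rangle\ge0$. In case (b), $Rx$ is characterized by $x-Rx-\lambda Bx\in\lambda M(Rx)$. With $\delta=Bx-By$, monotonicity of $M$ gives
$$\langle e,Rx-Ry\rangle\ge\lambda\langle\delta,x-y-e\rangle\ge\lambda\alpha\|\delta\|^2-\lambda\|\delta\|\|e\|\ge-\frac{\lambda}{4\alpha}\|e\|^2.$$
In both cases $\|Rx-Ry\|^2\le\|x-y\|^2-c\|e\|^2$, which gives nonexpansiveness and (2.3). To identify $F(R)$, put $y=x$ in (2.2) in case (a), and $Rx=x$ in the inclusion in case (b). $\square$

## 3. MAIN RESULTS

The standing assumptions are these.

1. $A$ is a strongly positive bounded linear operator with coefficient $\bar\gamma$, the mapping $f:H\to H$ is a contraction with constant $h\in(0,1)$, and $0<\gamma<\bar\gamma/h$.
2. $M$ is maximal monotone and $B:D\to H$ is α-inverse-strongly monotone, where $D=C$ or $D=H$. (Both domains occur in [7].)
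3. $\mathscr T$ is a nonexpansive semigroup on $C$.
4. For $i=1,\dots,N$, formula (2.2) with data $\Theta_i,\varphi_i,r_i,\eta_i,K_i$ defines a firmly nonexpansive mapping $V_i=V_{r_i}^{\Theta_i}:C\to C$.
5. The set $\mathscr G=F(\mathscr T)\cap\bigcap_{i=1}^N MEP(\Theta_i,\varphi_i)\cap VI(H,B,M)$ is nonempty.

All five are hypotheses of [7, Theorem 3.2], and assumption 4 is its closing proviso. That theorem also places convexity, continuity and coercivity conditions on $\Theta_i,\varphi_i,\eta_i,K_i$. Given assumption 4, we do not need them. We do not assume that $A$ is self-adjoint.

**Lemma 3.1.** *There is exactly one point $x^*$ with $x^*=P_{\mathscr G}(I-A+\gamma f)(x^*)$. It satisfies*
$$\langle\gamma f(x^*)-Ax^*,w-x^*\rangle\le0\qquad\forall w\in\mathscr G.\tag{3.1}$$

*Proof.* The set $\mathscr G$ is closed and convex by Lemmas 2.1 and 2.2. Let $\Phi=A-\gamma f$. For every $\varepsilon>0$, the fixed points of $P_{\mathscr G}(I-\varepsilon\Phi)$ are exactly the solutions $x^*\in\mathscr G$ of (3.1). Moreover,
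$$\|(I-\varepsilon\Phi)x-(I-\varepsilon\Phi)y\|^2\le\big(1-2\varepsilon(\bar\gamma-\gamma h)+\varepsilon^2(\|A\|+\gamma h)^2\big)\|x-y\|^2.$$
For small $\varepsilon$, Banach's contraction principle applies. $\square$

The algorithm of [7] is
$$\begin{cases}
y_n=V_N\cdots V_1x_n,\\[2pt]
\xi_n=J_{M,\lambda}(I-\lambda B)y_n,\qquad \rho_n=J_{M,\lambda}(I-\lambda B)\xi_n,\\[2pt]
u_n=\dfrac1{t_n}\displaystyle\int_0^{t_n}T(s)x_n\,ds,\qquad q_n=\dfrac1{t_n}\int_0^{t_n}T(s)\rho_n\,ds,\\[8pt]
x_{n+1}=\alpha_n\gamma f(u_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)q_n.
\end{cases}\tag{3.2}$$
Here, as in [7], to speak of a sequence generated by (3.2) presupposes that each mapping is applied within its domain. This is automatic when $C=H$.

**Theorem 3.2.** *Under assumptions 1–5, let $\{x_n\}$ be generated by (3.2), where $\alpha_n,\beta_n\in[0,1]$ and*
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad0<\liminf_n\beta_n\le\limsup_n\beta_n<1,\qquad\inf_nt_n>0.$$
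*(The last condition holds whenever $0<t_n\uparrow\infty$.)*

(a) *If $0<\lambda<2\alpha$, then $x_n\to x^*=P_{\mathscr G}(I-A+\gamma f)(x^*)$.*

(b) *If $\lambda=2\alpha$, then $x_n\to x^*$ if and only if $y_n-\xi_n\to0$.*

*Proof.* Put
$$p=x^*,\qquad b=\gamma f(p)-Ap,\qquad d_n=\|x_n-p\|,\qquad\kappa=\tfrac13(\bar\gamma-\gamma h).$$
Let $R_j=V_j$ for $j\le N$ and $R_{N+1}=R_{N+2}=J_{M,\lambda}(I-\lambda B)$, and let $c_j$ be the constant of $R_j$ in Lemma 2.2. Set $x_n^0=x_n$ and $x_n^j=R_jx_n^{j-1}$, so that $x_n^{N+2}=\rho_n$. All $R_j$ and $T(s)$ are nonexpansive and fix $p$. Hence $x_n^j$, $u_n$ and $q_n$ lie within distance $d_n$ of $p$.

After discarding finitely many terms, we have $a\le\beta_n\le1-a$, $\alpha_n\bar\gamma<a$ and $\alpha_n\|A\|^2\le2a\kappa$ for some fixed $a>0$. For $\nu=1-\beta_n$ and any unit vector $v$,
$$\|\nu v-\alpha_nAv\|^2\le\nu^2-2\nu\alpha_n\bar\gamma+\alpha_n^2\|A\|^2\le\nu^2-2\nu\alpha_n(\bar\gamma-\kappa).$$
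Completing the square gives
$$\|(1-\beta_n)I-\alpha_nA\|\le1-\beta_n-\alpha_n(\bar\gamma-\kappa).\tag{3.3}$$

Call an index $n$ **slow** if $d_{n+1}>(1-\kappa\alpha_n)d_n$. We prove (a) in three steps.

**Step 1.** *The sequence $\{x_n\}$ is bounded, and every slow index $n$ satisfies*
$$\kappa d_{n+1}^2\le\langle b,x_{n+1}-p\rangle.\tag{3.4}$$

By (3.2),
$$x_{n+1}-p-\alpha_nb=\beta_n(x_n-p)+((1-\beta_n)I-\alpha_nA)(q_n-p)+\alpha_n\gamma(f(u_n)-f(p)).$$
Thus (3.3) yields
$$\|x_{n+1}-p-\alpha_nb\|\le(1-2\kappa\alpha_n)d_n\le(1-\kappa\alpha_n)^2d_n.$$
Let $n$ be slow. The last bound forces $\alpha_n>0$. Taking the inner product with $x_{n+1}-p$, we get
$$d_{n+1}^2-\alpha_n\langle b,x_{n+1}-p\rangle\le(1-\kappa\alpha_n)^2d_nd_{n+1}\le(1-\kappa\alpha_n)d_{n+1}^2,$$
which gives (3.4). Consequently $d_{n+1}\le\|b\|/\kappa$ if $n$ is slow, while $d_{n+1}\le d_n$ otherwise. So $\{d_n\}$ is bounded.

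**Step 2.** *If $x_n\rightharpoonup w$ along a subsequence of slow indices, then $w\in\mathscr G$ and $x_{n+1}\rightharpoonup w$ along that subsequence.*

All limits in this step are taken along the subsequence. Put
$$z_n=\beta_nx_n+(1-\beta_n)q_n,\qquad m_n=\Big(\frac1{t_n}\int_0^{t_n}\|x_n-T(s)\rho_n\|^2ds\Big)^{1/2}.$$
Apply in turn Jensen's inequality, the identity (2.1), and (2.3) for each $R_j$:
$$\begin{aligned}
\|z_n-p\|^2&\le\frac1{t_n}\int_0^{t_n}\|\beta_n(x_n-p)+(1-\beta_n)(T(s)\rho_n-p)\|^2ds\\
&\le\beta_nd_n^2+(1-\beta_n)\|\rho_n-p\|^2-a^2m_n^2\\
&\le d_n^2-a\sum_{j=1}^{N+2}c_j\|x_n^j-x_n^{j-1}\|^2-a^2m_n^2.
\end{aligned}\tag{3.5}$$
By boundedness, $x_{n+1}-z_n=\alpha_n(\gamma f(u_n)-Aq_n)\to0$. Since $n$ is slow,
$$0\le d_n-\|z_n-p\|\le\kappa\alpha_nd_n+\|x_{n+1}-z_n\|\to0.$$
All $c_j$ are positive because $\lambda<2\alpha$. So (3.5) gives
$$m_n\to0,\qquad x_n^j-x_n^{j-1}\to0\quad(1\le j\le N+2).\tag{3.6}$$
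As $\|z_n-x_n\|\le\|q_n-x_n\|\le m_n$, we obtain $x_{n+1}\rightharpoonup w$. Also $x_n^{j-1}\rightharpoonup w$ for each $j$, so $R_jw=w$ by Lemma 2.1.

Now fix $0\le\sigma\le\frac12\inf_kt_k$. For every $s\ge0$,
$$\|x_n-T(\sigma)x_n\|\le\|x_n-T(s+\sigma)\rho_n\|+\|T(s)\rho_n-x_n\|.$$
Average this over $s\in[0,t_n/2]$. Both $s$ and $s+\sigma$ stay in $[0,t_n]$, so the Cauchy–Schwarz inequality gives $\|x_n-T(\sigma)x_n\|\le4m_n\to0$. By Lemma 2.1, $T(\sigma)w=w$. Since $T(t)=T(t/k)^k$ for every integer $k\ge1$, it follows that $w\in F(\mathscr T)$. Lemma 2.2 now shows that $w\in\mathscr G$.

**Step 3.** *The sequence $\{d_n\}$ tends to zero.*

If only finitely many indices are slow, then eventually $d_{n+1}\le e^{-\kappa\alpha_n}d_n$, and $\sum\alpha_n=\infty$ gives $d_n\to0$.

Otherwise let $L$ be the upper limit of $d_{n+1}$ over the slow indices. By boundedness, there is a subsequence of slow indices along which $d_{n+1}\to L$ and $x_n$ converges weakly to some $w$. By (3.4), Step 2 and (3.1),
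$$\kappa L^2\le\langle b,w-p\rangle\le0.$$
Thus $L=0$. For large $n$, let $k(n)$ be the last slow index below $n$. Then $k(n)\to\infty$. The distance does not increase at indices that are not slow, so $d_n\le d_{k(n)+1}\to0$. This proves (a).

For (b), observe that $\lambda<2\alpha$ was used only to obtain (3.6) for $j=N+1$ and $j=N+2$. These two limits follow from $y_n-\xi_n\to0$, because $\|\xi_n-\rho_n\|\le\|y_n-\xi_n\|$. The converse follows from $\|y_n-\xi_n\|\le2d_n$. $\square$

**Corollary 3.3.** *Replace $J_{M,\lambda}$ by $P_C$ in (3.2), and $VI(H,B,M)$ by $VI(C,B)$ in the definition of $\mathscr G$. Under the hypotheses of Theorem 3.2 with $0<\lambda<2\alpha$, the sequence $\{x_n\}$ converges strongly to $x^*=P_{\mathscr G}(I-A+\gamma f)(x^*)$.*

*Proof.* Take for $M$ the normal cone operator of $C$. It is maximal monotone, its resolvent is $P_C$, and $VI(H,B,M)=VI(C,B)$. $\square$

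The condition in Theorem 3.2(b) can fail under the full hypotheses of [7].

**Example 3.4.** Let $H=C=\mathbb R$, $N=1$, $\Theta_1=0$, $\varphi_1=0$, $r_1=1$, $\eta_1(x,y)=x-y$ and $K_1(x)=x^2/2$. Then $V_1=I$ is firmly nonexpansive. In the notation of [7], the conditions on these data hold with $L_1=\mu_1=\nu_1=1$. The coercivity condition (i) there holds with $D_x=\{x\}$ and $z_x=x$, since $-(y-x)^2<0$ for $y\ne x$.

Take $T(s)=I$, $M=0$, $A=B=I$ and $f\equiv1$, with
$$\alpha=\bar\gamma=\gamma=1,\quad h=\tfrac12,\quad\lambda=2,\quad\alpha_n=\tfrac1{n+1},\quad\beta_n=\tfrac12,\quad t_n=n.$$
Then $\mathscr G=\{0\}$ and $J_{M,\lambda}(I-\lambda B)=-I$. Hence $\xi_n=-x_n$, $\rho_n=x_n$, and
$$x_{n+1}=\alpha_n+(1-\alpha_n)x_n.$$
Starting from $x_1=1$, we get $x_n=1$ for all $n$, whereas $x^*=0$. So Theorem 3.2 of [7] fails at $\lambda=2\alpha$. Its proof breaks down in Step 6, which cancels the factor $\lambda(2\alpha-\lambda)$.
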